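# Near-Optimal Budget Allocation for Prompt Expansion and Refinement under Linear Score Inheritance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prompt is commonly improved by generating variants, evaluating them, and generating again from the promising ones. Both activities are costly, evaluations are noisy, and the user seldom knows how a generator changes the score. We study how to divide a budget among these activities under linear inheritance: the mean score of a variant is a fixed multiple, between zero and one, of its parent's score plus an independent innovation. Each of $M$ generators has its own unknown multiple and its own unknown innovation law, which is arbitrary apart from a crude bound on its first absolute moment. Evaluation noise is Gaussian with known variance, and policies observe only ancestry and evaluations. We prove that one procedure competes with every sequential policy that knows all the generators. With a budget larger by $M^2$ times a polylogarithmic factor, it reaches the median score of any such policy with high probability, up to an error that decreases as the inverse square root of that policy's budget. The proof identifies an explicit index that governs the attainable rate of improvement. The logarithmic exponent is large and has not been optimized.

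## 1 Introduction

Organizations that use a language model without retraining it improve its performance mainly through the prompt. A few prompts are written by hand, and further candidates come from perturbing them, rewriting them with a language model, or sampling new ones. The quality of a candidate is learned from repeated calls that return noisy scores. Every call spent on evaluating one prompt is unavailable for creating or examining another.

Zhang, He, Righter, and Zheng (2024) formulate this task as simulation optimization. Their framework expands an initial set without using scores, selects sequentially within the expanded set, and then refines the result. They prove consistency and study sample efficiency numerically. In their experiments, a candidate set can be too large for its budget, and an intermediate share of refinement works best. They leave open how to divide the budget between selection and refinement, and how to combine cheap perturbations with expensive rewriting.

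These questions are difficult because the right allocation depends on the generator.

- If improvements are rare and large, one should examine many children of one prompt.
- If improvements are frequent and too small to detect, one should let them accumulate over many generations before testing.
- If small improvements are mixed with damage of several sizes, each size of damage must be detected at its own frequency.

A policy that knows the generator can also maintain a large population and infer the score of a prompt from evaluations of its relatives. In this work, we ask how much such knowledge and sophistication can save.

### 1.1 Introduction to Our Method and Results

We model a generator by how it transmits scores from parent to child (Assumption 1). Our procedure keeps an incumbent prompt and repeats a two-stage trial. **1. Search Stage:** It grows one line of descendants and screens the line at every precision it can afford. Coarse tests are frequent, fine tests are rare, and a failed test returns the line to a checkpoint. **2. Evaluation and Selection Stage:** It compares the last descendant with the incumbent and accepts only a significant improvement. All trial configurations receive the same expected spending.

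Our results, all under Assumption 1, are as follows.

1. The procedure is near-optimal for every instance (Theorem 1). Suppose that a policy knowing the $M$ generators reaches score $y$ with probability $1/2$ at cost $T$. Suppose also that $T\ge (N^{(0)}+M^2)\sigma^2/\varepsilon^2$, where $N^{(0)}$ is the number of initial prompts, $\sigma^2$ is the noise variance, and $\varepsilon\le\sigma$. Then our procedure reaches $y-\varepsilon$ with high probability at cost $M^2T$ times a polylogarithmic factor.

2. For bounded innovations, we give an explicit condition on the innovation laws that any policy needs in order to improve at a given rate (Theorem 2). The same condition lets one of our trials attain that rate up to a polylogarithmic factor (Proposition 1).

In this model, therefore, knowledge of the generators, large populations, and inference across relatives together save at most $M^2$ times a polylogarithmic factor, at the stated accuracy.

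### 1.2 Literature Review

When candidates are drawn independently, the problem is pure exploration with infinitely many arms. Carpentier and Valko (2015) obtain rates under tail conditions. Jamieson, Haas, and Recht (2016), Li et al. (2018), and Zhao et al. (2023) adapt to unknown features of the candidate distribution. Chia and Glynn (2013) study the balance between sampling and replication in random search. Dughmi, Haghifam, and Kalayci (2026) use a distribution-aware benchmark for generation with costly verification. Independent generation is the case of zero inheritance in our model.

Full inheritance gives a branching random walk. Aldous (1992) and Pemantle (2009) study the cost of searching such a tree when values are observed exactly. The closest antecedent of Theorem 1 is the result of Borisovsky and Eremeev (2008) that, with exact evaluations and a monotone mutation operator, always mutating the best candidate is optimal. With noise, identifying the best candidate can cost more than the entire search.

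Work on noisy search has mostly analyzed particular procedures. Arnold and Beyer (2002) study an elitist evolution strategy. L eng ler and Ravi (2026) analyze a population method with additive score changes and examine noise by simulation. Fackeldey and Schütte (2026) use replication to protect generative selection from noise, and X. Li (2026) studies noisy keep-if-better search. Liu et al. (2026) adapt the size of prompt evaluations to task noise. To our knowledge, no earlier result competes with the best informed policy when scores are both inherited and noisy.

Three of our ingredients have well-known precedents. Checking at several time scales and rewinding after an error comes from interactive coding (Schulman 1992; Kol and Raz 2013). Equal spending on geometrically spaced configurations follows Luby, Sinclair, and Zuckerman (1993). One of our estimates is a variant of Kingman's (1962) bound for the maximum of a random walk with negative drift.

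## 2 Problem Description

Each prompt $u$ has an unobserved mean score $s(u)$. We start with $N^{(0)}\ge1$ prompts whose scores are fixed, and write $s_{\max}$ for the largest. At any time, a policy may evaluate any existing prompt or apply one of $M$ generators to any existing prompt.

**Assumption 1.**

1. Applying generator $a$ to a prompt $u$ has known cost $c_a>0$ and creates a child $u'$ with
$$s(u')=\rho_a s(u)+U,\qquad U\sim\nu_a,\qquad \rho_a\in[0,1].$$
The innovation $U$ is drawn independently of everything before it.

2. Evaluating $u$ costs one unit and returns $s(u)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ known.

3. A known number $R$ bounds $\mathbb E|U|$ for every generator, as well as the absolute scores of the initial prompts.

The case $\rho_a=0$ describes fresh sampling. If the score is affine in a latent vector, adding a perturbation with fixed law gives $\rho_a=1$, and first shrinking the vector toward a fixed center gives $0<\rho_a<1$. The law $\nu_a$ may be discrete, skewed, or heavy-tailed. The bound $R$ enters only through a logarithm.

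A *policy with budget $T$* chooses its actions from its past actions and evaluation outcomes, possibly at random. It spends at most $T$ and then selects an existing prompt. It observes no other features of the prompts. A policy is *informed* if it may also depend on all $(\rho_a,\nu_a)$ and on the initial scores. Its memory and computation are unrestricted.

Our procedure is not informed. It receives a budget $B$ and a failure probability $\delta\in(0,1)$. Define
$$Q=\max\Big\{2,\ B,\ \frac{B}{\min_a c_a},\ \frac R\sigma,\ \frac1\delta\Big\},\qquad L=\lceil C_0\log Q\rceil,$$
where $C_0$ is a sufficiently large absolute constant. A run with budget $B$ contains at most $Q$ generations and at most $Q$ evaluations.

Outside the statement of Theorem 1, we rescale scores so that $\sigma=1$. We write $\lambda_a=1-\rho_a$ and
$$\kappa(w)=\max\{1,w^{-2}\},$$
which is the order of the cost of detecting a score difference $w$.

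## 3 Search Stage

An *$n$-comparison* of a prompt with the incumbent evaluates each of them $n$ times afresh and returns the difference of the averages, prompt minus incumbent. Let $d(n)=\sqrt{L/n}$. We call the comparison *accurate* if its error is less than $d(n)$ in absolute value. It is inaccurate with probability at most $2e^{-L/4}$.

A trial has a configuration $(a,k,S,F)$. Here $a$ is a generator, the length $k$ and the final sample size $F$ belong to $\{1,2,4,\dots\}$, and the screening size $S$ belongs to $\{0,1,2,4,\dots\}$. The *levels* are $n=1,2,4,\dots,S$, with no levels when $S=0$. At level $n$, the steps $1,\dots,k$ are divided into consecutive *periods* of length
$$k_n=\max\{1,kn/S\}.$$

The current prompt is initially the incumbent. Step $t=1,\dots,k$ proceeds as follows.

1. Replace the current prompt by a child produced with generator $a$.
2. For each level $n$ whose period ends at step $t$, in increasing order of $n$, make an $n$-comparison of the current prompt with the incumbent. If the result is below $-d(n)$, reset the current prompt to the one held just before that period began.

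Each level uses at most $2S$ evaluations. A prompt survives screening unless there is evidence of damage, so improvements can accumulate before any of them is detectable.

## 4 Evaluation and Selection Stage

### 4.1 Allocation of the Budget

After step $k$, we make an $F$-comparison of the current prompt with the incumbent. If the result exceeds $d(F)$, the current prompt becomes the incumbent. We charge the trial
$$C=kc_a+2SL+2F.$$
A configuration is *admissible* if $C\le B/L^2$. Each of $k,S,F$ then takes at most $L$ values. Hence there are at most $ML^3$ admissible configurations, and the charge covers the actual cost.

**Algorithm 1.**

1. Evaluate each initial prompt $\lfloor B/(2N^{(0)})\rfloor$ times. Take the one with the highest average as the incumbent.
2. Draw an admissible configuration with probability proportional to $1/C$. If none exists, or if its charge would take the total charge for trials above $B/2$, return the incumbent.
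3. Otherwise, run the trial and go to Step 2.

### 4.2 Near-Optimality

**Theorem 1.** *Under Assumption 1, let $0<\varepsilon\le\sigma$ and suppose that*
$$T\ge (N^{(0)}+M^2)\frac{\sigma^2}{\varepsilon^2},\qquad B\ge M^2L^{70}\,T. \tag{1}$$
*If an informed policy with budget $T$ selects a prompt of score at least $y$ with probability at least $1/2$, then Algorithm 1 with budget $B$ selects a prompt of score at least $y-\varepsilon$ with probability at least $1-\delta$.*

The proof is given in Appendix A.1. The algorithm does not use $T$, $y$, or $\varepsilon$, so the same algorithm satisfies the theorem for all their values.

A cost of order $\varepsilon^{-2}$ is unavoidable. Take an initial score of zero and two generators that always produce the scores $2\varepsilon$ and $-2\varepsilon$. An informed policy needs no evaluations. If the order of the generators is unknown, the two possible laws of the observations have Kullback–Leibler divergence at most $8\varepsilon^2B$. By Pinsker's inequality, reaching $\varepsilon$ with probability $3/4$ under both orders requires $B\ge1/(16\varepsilon^2)$.

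**Example.** Take one initial prompt of score zero and one generator with $c=\rho=1$. Let $U$ equal $\eta$ or $-1$ with equal probability, where $0<\eta\le1/4$. An informed policy can discard the large declines and reach score $1$ at cost $O(\eta^{-1}\log(1/\eta))$. Algorithm 1 therefore reaches $1/2$ with a budget of $\eta^{-1}$ times a polylogarithmic factor. For small $\eta$, this entire budget is less than the order-$\eta^{-2}$ cost of detecting one improvement.

In contrast, $\mathbb E e^{U/(2\eta)}\le1$. A set of $n$ prompts generated without evaluations thus contains a score of at least $1/2$ with probability at most $ne^{-1/(4\eta)}$. Expanding first and selecting afterward requires an exponentially large set here, whatever the selection rule.

## 5 Refinement

We now identify the rate at which a prompt can be improved. Throughout this section, (1) holds, $\varepsilon\le1$, and all innovations satisfy $|U|\le Q^5$. Appendix A.1 reduces Theorem 1 to this case. All scores then have absolute value at most $Q^7$.

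Fix a target $y\le Q^7$ and a level $x\in[s_{\max}-\varepsilon/4,\ y-\varepsilon)$. Define the gap $g$, the rate $v$, and the base scale $b>0$ by
$$g=y-x,\qquad v=\frac{g}{MTL^{12}},\qquad \frac b{\kappa(b)}=L^3v. \tag{2}$$
Let $w_j=2^jb$ and $\kappa_j=\kappa(w_j)$ for $0\le j\le J$, where $J$ is the first index with $w_J\ge Q^8$.

For each generator, with its index suppressed, put $X=U-\lambda x$. Then $|X|\le w_J$ and
$$s(u')-x=\rho\,(s(u)-x)+X. \tag{3}$$
We call $X$ the *step* and $s(u)-x$ the *offset* of $u$. Define
$$p_j=\mathbb P(|X|\le w_j),\qquad m_j=\mathbb E[X;|X|\le w_j],\qquad V_j=\mathbb E[X^2;|X|\le w_j].$$
For $j\ge1$, the frequencies of gains and losses at scale $w_j$ are
$$f_j^+=\mathbb P(w_{j-1}<X\le w_j),\qquad f_j^-=\mathbb P(w_{j-1}<-X\le w_j).$$
Smaller steps act through their accumulated drift and fluctuation. We summarize them by
$$f_0^+=\Big(\frac{m_0}b+\frac{V_0}{3b^2}\Big)_+,\qquad f_0^-=\Big(-\frac{m_0}b-\frac{V_0}{6b^2}\Big)_+ .$$

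Writing $i\vee j=\max\{i,j\}$, the effective cost per generation of pursuing gains at scale $w_i$ is
$$D_i=c+\lambda p_i\kappa_i+\sum_{j=0}^J f_j^-\,\kappa_{i\vee j}\frac{w_j}{w_{i\vee j}}+\kappa_i\sum_{j=0}^J f_j^+\frac{w_j}{w_{i\vee j}}. \tag{4}$$
The first term pays for generation, and the second for testing before gains fade. The third pays for detecting large losses individually and small losses after they accumulate. The fourth pays for confirming gains. Our index condition is
$$\max_{a,\,i}\ \frac{\min\{w_i,g\}\,f_i^+}{D_i}\ \ge\ v. \tag{5}$$

**Theorem 2.** *Under Assumption 1 and the conditions of this section, if (5) fails, then every informed policy with budget $T$ selects a prompt of score at least $y$ with probability at most $1/4$.*

The difficulty is that one evaluation carries information about all ancestors of the evaluated prompt. At each scale, we expose a step just before its descendants have been evaluated enough to bias it. The exposed steps form a limited number of chains. The selected lineage can switch between chains, but along each chain it encounters nearly unbiased steps. The proof is given in Appendix A.2.

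**Proposition 1.** *Under Assumption 1 and the conditions of this section, suppose that (5) holds. Then there are an admissible configuration with charge $C$ and numbers $G,q>0$ such that*
$$\frac{q\min\{G,g\}}{C}\ge\frac v{L^{51}}$$
*and, from an incumbent of score $x$, the trial produces a new incumbent of score at least $x+G$ with probability at least $q$.*

The proof is given in Appendix A.3. The useful generator and configuration may change as $x$ increases. Algorithm 1 accommodates these changes because it continues to fund every configuration.

## 6 Conclusion

Under linear score inheritance and Gaussian evaluation noise, a fixed spending rule competes with every informed policy for expanding, evaluating, and refining prompts. It needs no estimate of the innovation laws, and it combines generators with different costs and different degrees of inheritance.

The result has several limitations. The exponent in Theorem 1 is too large to give useful guarantees at practical budgets. The comparison concerns median scores rather than expected scores. The model also excludes policies that exploit informative prompt embeddings, and generators whose behavior depends on the parent in other ways. Reducing the exponent and treating nonlinear inheritance remain open.

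## A Proofs

We take $C_0$ large enough that $e^{-L/4}\le Q^{-100}$ and that $L$ exceeds every absolute constant needed below. By (1), $Q\ge L^{70}$ and $\varepsilon\ge Q^{-1/2}$.

In the setting of Section 5, the function $w/\kappa(w)$ is increasing and $\kappa(g/(ML^3))\le L^6T$. Also $b\ge L^3v\ge Q^{-3/2}$. Consequently,
$$b\le \frac g{ML^3},\qquad J+3\le L,\qquad w_J\le2Q^8. \tag{6}$$

We use the following standard consequence of the exponential martingale. If the $\xi_t$ are standard normal, each independent of the past, and the $\alpha_t$ are predictable, then
$$\mathbb P\Big(\Big|\sum_t\alpha_t\xi_t\Big|\ge r,\ \sum_t\alpha_t^2\le A\Big)\le2e^{-r^2/(2A)}. \tag{7}$$

### A.1 Proof of Theorem 1

**Truncation and initialization.** Replace each innovation by $U\mathbf 1\{|U|\le Q^5\}$. By Markov's inequality, this changes a run of either policy with probability at most $Q^{-3}$. In the truncated model, the informed policy succeeds with probability above $1/4$, so $y\le Q^7$. Theorem 2 then implies (5) at every $x\in[s_{\max}-\varepsilon/4,\ y-\varepsilon)$.

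Each initial prompt receives at least $L^2/\varepsilon^2$ evaluations. Except with probability $2N^{(0)}e^{-L^2/128}$, the first incumbent has score at least $s_{\max}-\varepsilon/4$. We condition on such an incumbent.

**Progress per unit charge.** Call the run *finished* once the incumbent has score at least $y-\varepsilon$ or has been replaced by a worse prompt. Let $\Phi=0$ after finishing. Before finishing, let $\Phi=1+\log(g/\varepsilon)$, where $g$ is the current gap. Then $0\le\Phi\le L$, and $\Phi$ never increases. A gain of at least $G$ lowers it by at least $\min\{G,g\}/g$.

Let $W$ be the sum of $1/C$ over the admissible configurations. One iteration has expected charge at most $ML^3/W$. By Proposition 1, before finishing it lowers $\Phi$ in expectation by at least
$$\frac1W\cdot\frac v{gL^{51}}=\frac1{W\,MTL^{63}}.$$
Hence $\Phi$ plus the accumulated charge divided by $M^2TL^{66}$ is a supermartingale until the run finishes.

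**Amplification.** Divide the trials into consecutive segments, each ending when its charge first reaches $B/(4L)$. A segment has charge at most $B/(4L)+B/L^2$, so at least $L$ segments are completed. By optional stopping, the conditional probability of remaining unfinished throughout a segment is at most
$$\frac{4L}{B}\cdot L\cdot M^2TL^{66}\le\frac12 .$$
The run therefore finishes except with probability $2^{-L}$.

The incumbent never worsens unless a comparison is inaccurate, which has total probability at most $2Qe^{-L/4}$. The four failure probabilities sum to at most $1/Q\le\delta$. ∎

### A.2 Proof of Theorem 2

Write $\hat w_i=\min\{w_i,g\}\ge b$. Since (5) fails, every generator satisfies
$$\hat w_if_i^+\le vD_i\qquad(0\le i\le J). \tag{8}$$

**A dominant cost.** For $j\le i$, a term-by-term comparison in (4) gives $D_jw_j/\kappa_j\le D_iw_i/\kappa_i$.

For $j>i$, we have $D_j\le2D_i$. Indeed, all terms of (4) except the second are nonincreasing in the scale, and
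$$\lambda p_j\kappa_j\le\lambda p_i\kappa_i+\sum_{i<l\le j}(f_l^++f_l^-)\kappa_l\le D_i.$$

Combining these comparisons with (8) and $v\kappa(b)/b=L^{-3}$ gives, for every $j$,
$$\kappa_if_j^+\frac{w_j}{w_{i\vee j}}\le\frac{2D_i}{L^3}.$$
The last sum in (4) thus contributes at most $D_i/2$. The remaining $J+3\le L$ terms contribute at least $D_i/2$. For each generator and each $i$, at least one of the following therefore holds:
$$\text{(I) } c\ge\frac{D_i}{2L};\qquad 
\text{(II) } \lambda p_i\kappa_i\ge\frac{D_i}{2L};\qquad 
\text{(III) } f_j^-\kappa_{i\vee j}\frac{w_j}{w_{i\vee j}}\ge\frac{D_i}{2L}\ \text{ for some }j. \tag{9}$$

**Layers.** Fix an informed policy. Identify each generated prompt $e$ with the edge from its parent, and let $X_e,\rho_e,\lambda_e$ denote its step and parameters.

The *clock* of $e$ is the sum of $\lambda_{e'}$ over its lineage, including $e$. Its *layer* is the integer part of twice its clock. A prompt $u$ is *near* $e$ if it is $e$ or a descendant of $e$ and their layers differ by less than $L$.

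By (3), the coefficient of $X_e$ in the score of a descendant is the product of the subsequent $\rho$'s. If the descendant is not near $e$, this coefficient is at most $e^{-(L-1)/2}\le Q^{-100}$.

Let $\mathcal P$ be the set of edges $e$ such that the selected prompt is near $e$, and let $\omega_e$ be their coefficients in its score. These coefficients lie in $[0,1]$ and are nondecreasing along the lineage. Within one layer they differ by a factor of at most two, because $\prod(1-\lambda_e)\ge1-\sum\lambda_e$.

The initial ancestor contributes at most $g/4$ to the selected offset. Edges outside $\mathcal P$ contribute at most $Q^{9}Q^{-100}\le g/8$. Reaching $y$ therefore requires
$$\sum_{e\in\mathcal P}\omega_eX_e\ge\frac{5g}8. \tag{10}$$

**Exposure and chains.** Fix a scale $i$ and put $n_i=\lceil(Lw_i)^{-2}\rceil\ge\kappa_i/L^2$. We *expose* an edge just before the outcome of the $n_i$-th evaluation of a prompt near it is drawn. After the final selection, we expose all remaining edges of $\mathcal P$. Simultaneous exposures are ordered from ancestor to descendant. Within a layer, a parent is always exposed before its child.

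An exposed edge continues its parent's *chain* if it is in the same layer as its parent and is the first such child to be exposed. Otherwise it starts a new chain. The path $\mathcal P$ meets each chain in an initial segment, possibly empty.

The last edges of two chains in the same layer cannot be ancestor and descendant. Hence any prompt is near at most $L$ last edges. Each last edge either has $n_i$ near evaluations or belongs to $\mathcal P$. The number of chains is therefore at most $L(T/n_i+1)\le H_i$, where
$$H_i=\frac{L^3T}{\kappa_i}+L.$$
By (2) and (6),
$$v\kappa_iH_i\le L^3vT+Lv\kappa(b)\le\frac{2g}{ML^5}. \tag{11}$$

**Exposed steps are nearly unbiased.** Call an edge *inner* at scale $i$ if $|X_e|\le w_i$. Consider an observer who sees the policy's randomization, actions, and evaluation outcomes. The observer learns whether an edge is inner when it is created, and learns the value of an inner edge when it is exposed. The chain of an edge is known before its value is seen.

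Let $\bar\nu$ be the law of $X$ for the relevant generator, conditioned on $|X|\le w_i$. A *small tilt* of $\bar\nu$ is a law with density proportional to $e^{\psi}$ with respect to $\bar\nu$, where $\psi$ is $1/(16w_i)$-Lipschitz on $[-w_i,w_i]$. Any mixture of small tilts has density between $1/2$ and $2$ with respect to $\bar\nu$.

Just before the value of an inner edge $e$ is seen, condition on the observer's information and on the values of all other existing edges. Let $\alpha_t$ be the coefficient of $X_e$ in the mean of the $t$-th past evaluation, and let $\xi_t$ be the noise of that evaluation. The coefficients are predictable, and
$$\sum_t\alpha_t^2\le n_i-1+Q^{-199}\le\frac2{L^2w_i^2}.$$
The policy depends on $X_e$ only through evaluation outcomes. By Bayes' rule, the conditional density of $X_e$ with respect to $\bar\nu$ is proportional to $e^\psi$, where
$$\psi'(z)=\sum_t\alpha_t\xi_t+(X_e-z)\sum_t\alpha_t^2 .$$
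This is a small tilt whenever $|\sum_t\alpha_t\xi_t|\le1/(32w_i)$. By (7), the probability that $e$ is exposed and inner but has a conditional law that is not a small tilt is at most $2e^{-L^2/4096}\le2e^{-L}$.

Now average over the values the observer has not seen. Given the observer's information, the law of $X_e$ is a mixture of small tilts apart from an exceptional component. The expected weight of that component is at most $2e^{-L}$.

Define a law $\mathbb P_i$ for the observer's history by replacing the exceptional component with $\bar\nu$ at every exposure, leaving all other conditional laws unchanged. Coupling the two histories successively gives
$$\|\mathbb P-\mathbb P_i\|_{\rm TV}\le2Qe^{-L}. \tag{12}$$
Under $\mathbb P_i$, the conditional law of every exposed inner value is a mixture of small tilts. Moreover, $\mathbb P_i\ll\mathbb P$, so the bounds on the numbers of edges and chains remain valid.

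**Steps below the base scale.** For each generator, define $\mu=(m_0+V_0/(6b))/p_0$, with $\mu=0$ if $p_0=0$. Put $\theta=1/(16b)$ and $\phi(t)=\mathbb E[e^{tX}\mid |X|\le b]$.

Every small tilt at scale $0$ is stochastically dominated by the tilt with density proportional to $e^{\theta z}$, since the ratio of their densities is nonincreasing. Also, $(\log\phi)''(t)\le e^{1/4}V_0/p_0$ for $0\le t\le2\theta$. The expectation of $e^{\theta X}$ under a small tilt is therefore at most
$$\frac{\phi(2\theta)}{\phi(\theta)}\le\exp\Big(\theta\,\frac{m_0+2\theta e^{1/4}V_0}{p_0}\Big)\le e^{\theta\mu}.$$

Under $\mathbb P_0$, start at any exposed edge and follow its chain. The exponential of $\theta\sum(X_e-\mu_e)\mathbf 1\{|X_e|\le b\}$ is a nonnegative supermartingale. Apply the maximal inequality and a union bound over starting edges. Except with probability $Qe^{-L}$, this sum is at most $16bL$ on every interval of every chain. By (12), the exceptional probability under $\mathbb P$ is at most $3Qe^{-L}$.

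The weights $\omega_e$ are nondecreasing and lie in $[0,1]$, so summation by parts gives the same bound for each weighted initial segment. Thus
$$\sum_{e\in\mathcal P}\omega_e(X_e-\mu_e)\mathbf 1\{|X_e|\le b\}\le16bLH_0=16L^7vT+16L^2b\le\frac g8 .$$

Define the rounded step
$$\bar X_e=\begin{cases}\mu_e,&|X_e|\le b,\\ w_j,&w_{j-1}<X_e\le w_j,\\ -w_j/2,&w_{j-1}<-X_e\le w_j.\end{cases}$$
Outside the exceptional event, (10) implies
$$\sum_{e\in\mathcal P}\omega_e\bar X_e\ge\frac g2. \tag{13}$$

**Gains and losses.** A *type* consists of a generator and one of the ranges in the definition of $\bar X_e$. We ignore types of probability zero. Each generator has at most $L$ gain types, meaning types with positive rounded value.

A gain type at scale $i$, with rounded value $\gamma$ and probability $\pi$, satisfies
$$\gamma\le2w_i,\qquad\gamma\pi\le w_if_i^+,\qquad\min\{\gamma,g\}\,\pi\le vD_i. \tag{14}$$
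A loss type at scale $j$, with rounded value $-\beta$ and probability $\pi'$, satisfies
$$\beta\le w_j,\qquad\beta\pi'\ge w_jf_j^-/2. \tag{15}$$
At scale $0$, these inequalities follow from the definitions of $\mu$ and $f_0^\pm$, together with (8).

For each gain type $\tau$, we construct a count $N_\tau\le Q$ according to one applicable case of (9). Its contribution to (13), less at most a $1/L$ share of the losses of its own generator, will be at most $\gamma N_\tau$.

*Case (I).* Let $N_\tau$ count all generated edges of type $\tau$. Their generator is used at most $T/c$ times, so
$$\min\{\gamma,g\}\,\mathbb EN_\tau\le vD_iT/c\le2LvT.$$

*Case (II).* Let $N_\tau$ count the edges of type $\tau$ exposed at scale $i$. A chain lies in one layer, so it contains at most $1+1/(2\lambda)\le2/\lambda$ edges of this generator. Under $\mathbb P_i$, each such inner edge has type $\tau$ with conditional probability at most $2\pi/p_i$. Hence
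$$\min\{\gamma,g\}\,\mathbb E_iN_\tau\le\frac{4H_ivD_i}{\lambda p_i}\le8Lv\kappa_iH_i.$$

*Case (III).* Take the loss type at the scale $j$ given by (9). Put $h=i\vee j$ and $\beta'=\beta/(2L)$. From (8), (9), (14), and (15),
$$\beta'\pi'\ge\frac{D_iw_h}{8L^2\kappa_h},\qquad
\gamma\pi\le\frac{w_hvD_i}{b}\le\frac{D_iw_h}{L^3\kappa_h}\le\frac{\beta'\pi'}{32}. \tag{16}$$

Along each chain at scale $h$, run a walk from zero. It moves up by $\gamma$ at edges of type $\tau$, moves down by $\beta'$ at edges of the chosen loss type, and otherwise stays fixed. Let $N_\tau$ be the total number of moves, over all chains, that set a new maximum of their walk.

On an initial segment contained in $\mathcal P$, all weights lie between one half of the last weight and the last weight. The weighted gains minus $1/L$ times the weighted losses are therefore at most the maximum of the walk. Their total over all chains is at most $\gamma N_\tau$.

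To bound the count, consider one chain. Let $N$ be its number of new maxima so far, and let $\Delta$ be the distance of the walk below its maximum. Set
$$\vartheta=\frac1{2w_h},\qquad \Gamma=\frac{48\pi}{\vartheta\beta'\pi'},\qquad \Psi=N+\Gamma e^{-\vartheta\Delta}.$$
Since $\vartheta\gamma\le1$ and $\vartheta\beta'\le1$, an upward move raises $\Psi$ by at most $(3+2\Gamma\vartheta\gamma)e^{-\vartheta\Delta}$. A downward move lowers it by at least $\Gamma\vartheta\beta'e^{-\vartheta\Delta}/2$.

Under $\mathbb P_h$, an inner edge of this generator causes an upward move with conditional probability at most $2\pi/p_h$, and a downward move with conditional probability at least $\pi'/(2p_h)$. By (16), the expected change in $\Psi$ is at most
$$\frac{e^{-\vartheta\Delta}}{p_h}\Big(6\pi+4\Gamma\vartheta\gamma\pi-\frac{\Gamma\vartheta\beta'\pi'}4\Big)\le0.$$
Each chain starts with $\Psi=\Gamma$, so $\mathbb E_hN_\tau\le\Gamma H_h$. Using (14) and (16),
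$$\min\{\gamma,g\}\,\mathbb E_hN_\tau\le768L^2v\kappa_hH_h.$$

**Combining the bounds.** By (12), changing from $\mathbb P_i$ or $\mathbb P_h$ to $\mathbb P$ changes the expectation of a count by at most $2Q^2e^{-L}$. There are at most $ML$ gain types. The three cases and (11) give
$$\mathbb E\sum_\tau\min\{\gamma_\tau,g\}N_\tau\le\frac{1536g}{L^2}+2MLQ^2e^{-L}g\le\frac g{16}.$$

No loss has been charged more than once in total, so (13) implies $\sum_\tau\gamma_\tau N_\tau\ge g/2$. Since the counts are integers, it also implies $\sum_\tau\min\{\gamma_\tau,g\}N_\tau\ge g/2$. By Markov's inequality, this has probability at most $1/8$. The policy reaches $y$ with probability at most $1/8+3Qe^{-L}\le1/4$. ∎

### A.3 Proof of Proposition 1

Fix a generator and a scale $i$ satisfying (5). Abbreviate $w=w_i$, $D=D_i$, and $\kappa=\kappa_i$. Call a step *inner* if $|X|\le w$ and a *decline* if $X<-w$.

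**Moment bounds.** Subtracting the two expressions used to define $f_0^\pm$ gives $V_0/(6b^2)\le f_0^++f_0^-$. Also, $|m_0/b+V_0/(6b^2)|\le f_0^++f_0^-$. Hence $|m_0|/b+V_0/b^2\le8(f_0^++f_0^-)$. Adding the contributions of the scales $1,\dots,i$ and using (4), we obtain
$$\frac{|m_i|}w+\frac{V_i}{w^2}\le\frac{8D}\kappa,\qquad
\lambda p_i\le\frac D\kappa,\qquad
\sum_{j\ge i}f_j^+\le\frac D\kappa. \tag{17}$$

For a decline $X$, let $n(X)$ be the least $n\in\{1,2,4,\dots\}$ with $4d(n)\le|X|$. Then $n(X)\le32L\,\kappa(|X|)$, so
$$\mathbb E[n(X);X<-w]\le128LD. \tag{18}$$

**Choice of the configuration.** Let $S$ be the largest power of two not exceeding $w^{-2}L^{-5}$, or zero if this number is less than one. Let $k$ be the largest power of two not exceeding $(S\vee1)/(L^2D)$, or one if this number is less than one. If $k=1$, reset $S$ to zero. Then
$$kD\ge\frac\kappa{4L^7},\qquad\text{and, if }k>1,\qquad kD\le\frac{S\vee1}{L^2}\le\frac\kappa{L^2}. \tag{19}$$
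By (5) and $f_i^+\le4/3$, we have $D\le2g/v$. By (2), $\kappa\le g/v$. Thus $kc\le kD\le2g/v\le B$, so $k\le Q$. The screening comparisons also number at most $Q$.

**Screening barely depends on inner steps.** By (3), the offset of each prompt in the trial is $\iota+\zeta$, where $\iota$ is the contribution of the inner steps in its lineage and $\zeta$ is that of the other steps.

Define an auxiliary law $\mathbb P^\circ$ with the same steps and the same decision rules, but let each screening evaluation have mean $x+\zeta$. Call the positions of the inner steps, together with the values of all other steps, the *pattern*. Under $\mathbb P^\circ$, given the pattern and all screening outcomes, the inner values are independent, each with the law of $X$ conditioned on $|X|\le w$.

For $|t|\le1$, (17) gives
$$\mathbb E[e^{tX/w}\mid |X|\le w]\le1+\frac{8D}{\kappa p_i}.$$
Suppose that $S>0$, so that $k>1$. The number of inner steps is binomial. Hence each generated prompt satisfies
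$$\mathbb E^\circ e^{\pm\iota/w}\le(1+8D/\kappa)^k\le2.$$
Except with probability $4Qe^{-L}$, every prompt in the trial has $|\iota|\le Lw$.

There are at most $SL$ screening evaluations of current prompts. On the preceding event, their mean shifts satisfy $\sum_t\iota_t^2\le SL^3w^2\le L^{-2}$. The likelihood ratio is
$$\frac{d\mathbb P}{d\mathbb P^\circ}=\exp\Big(\sum_t\iota_t\xi_t-\frac12\sum_t\iota_t^2\Big),$$
where the $\xi_t$ are the noises under $\mathbb P^\circ$. By (7), the ratio is at least $1/2$ except with total $\mathbb P^\circ$-probability $5Qe^{-L}$. For every event $\mathcal E$ concerning the search stage,
$$\mathbb P(\mathcal E)\ge\tfrac12\big(\mathbb P^\circ(\mathcal E)-5Qe^{-L}\big). \tag{20}$$
This also holds when $S=0$, since the two laws then agree.

**Screening removes the declines.** Call a level-$n$ period *dirty* if it contains a decline with $n(X)=n$. Call a step *safe* if it lies in no dirty period. Let $I$ be the number of inner steps, and let $\mathcal G$ be the event that:

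1. no step exceeds $w$, and every decline has $n(X)\le S$;
2. at least one inner step is safe, and $\lambda(I-1)\le1/2$;
3. all screening comparisons are accurate with respect to their means under $\mathbb P^\circ$.

This event depends only on the pattern and the screening outcomes.

Condition on step $t$ being inner, and suppose first that $k>1$. By (18) and (19), a decline with $n(X)>S$ occurs with probability at most $128/L$. Since $k_n-1\le kn/S$, the probability that $t$ is unsafe is also at most $128/L$. By (17), a step above $w$ occurs with probability at most $L^{-2}$, and $\lambda(I-1)>1/2$ has probability at most $2L^{-2}$. An inaccurate comparison has probability at most $2Qe^{-L/4}$. Therefore
$$\mathbb P^\circ(\mathcal G,\ t\text{ is safe}\mid t\text{ is inner})\ge0.9. \tag{21}$$
For $k=1$, the left side equals one.

We claim that on $\mathcal G$ the final lineage, counted from the incumbent, contains only inner steps and includes every safe step. Periods are dyadic intervals, so the maximal dirty periods are disjoint. Consider one of them, and suppose that the lineage has no declines when it begins.

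Let $n$ be the largest value of $n(X)$ among the declines in this period. By maximality, it is a level-$n$ period. All resets within it, before its level-$n$ comparison, preserve the lineage held at its start.

If any decline remains at that comparison, the last one has magnitude at least $4d(n)$. It is followed by at most $I-1$ inner steps, and $\rho^{I-1}\ge1/2$. Hence $\zeta\le-2d(n)$, and the comparison resets the lineage to the start of the period. In either case, no decline remains afterward.

Later comparisons at that step, and comparisons outside dirty periods, have mean zero under $\mathbb P^\circ$ and cause no reset. The claim follows by induction over time.

Let $Z$ be the true offset of the final prompt. We distinguish two cases.

**A single gain ($i\ge1$).** Condition on $X_t\in(w/2,w]$. Inequality (21) still holds, because the pattern and the screening outcomes under $\mathbb P^\circ$ do not depend on inner values. By (17) and (19), another step lies in $(w/2,w]$ with probability at most $L^{-2}$.

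The other inner steps enter $Z$ with weights in $[0,1]$ that are determined by the pattern and the screening outcomes. The expected absolute value of their contribution is at most
$$(k-1)|m_i|+\sqrt{(k-1)V_i}\le4w/L.$$
Their contribution is thus below $-w/8$ with probability at most $32/L$. On $\mathcal G$, a safe step $t$ contributes at least $w/4$.

Consequently, with conditional probability at least $1/2$, step $t$ is the only step in $(w/2,w]$ and $Z\ge w/8$. Summing these disjoint events gives
$$\mathbb P^\circ(Z\ge w/8)\ge kf_i^+/2.$$
By (5) and (19), $kf_i^+\ge v/(4L^7g)\ge1/Q$. Hence (20) yields $\mathbb P(Z\ge w/8)\ge kf_i^+/8$.

Take $G=w/8$, and let $F$ be the least power of two with $d(F)\le G/2$. Then $F\le512L\kappa$. An accurate final comparison accepts whenever $Z\ge G$, so we may take $q=kf_i^+/16$. By (19), $C\le L^9kD$. It follows that
$$\frac{q\min\{G,g\}}C\ge\frac{\min\{w,g\}f_i^+}{128L^9D}\ge\frac v{L^{10}}.$$

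**Accumulated small gains ($i=0$).** Put $r=kf_0^+$. From (2), (5), (17), and (19),
$$f_0^+\ge\frac D{\kappa L^3},\qquad\frac1{4L^{10}}\le r\le\frac43. \tag{22}$$
On $\mathcal G$, let $K\ge1$ be the number of steps in the final lineage, and set $Z'=Z/(b\rho^{K-1})$, with $\rho^0=1$. Then $Z'$ is a weighted sum of $K$ inner variables $X/b$, with weights in $[1,2]$.

The inequality $e^z\ge1+z+z^2/3$ for $z\ge-1$, followed by Jensen's inequality, gives
$$\mathbb E[e^{tX/b}\mid |X|\le b]\ge1+\frac{f_0^+}{p_0}\qquad(t\ge1).$$
Let $Y=e^{Z'}-1$ on $\mathcal G$, and $Y=0$ otherwise. Conditional independence and (21) imply
$$\mathbb E^\circ Y\ge\frac{f_0^+}{p_0}\,\mathbb E^\circ[K;\mathcal G]\ge\frac r2.$$

For the second moment, use $e^z\le1+z+4z^2$ on $[-4,4]$. With (17), it gives
$$\mathbb E[e^{tX/b}\mid |X|\le b]\le1+\frac{512D}{\kappa p_0}\qquad(0\le t\le4).$$
For $k>1$, this yields $\mathbb E^\circ (Y_+)^2\le(1+512D/\kappa)^k\le2$. For $k=1$, we have $(Y_+)^2\le e^2$. In both cases, the Cauchy–Schwarz inequality gives
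$$\frac r2\le\frac r4+\sqrt{8\,\mathbb P^\circ(Y>r/4)}.$$
Thus $\mathbb P^\circ(Y>r/4)\ge r^2/128$. On this event, $Z'\ge r/8$, and therefore $Z\ge br/16$.

Take $G=b/(64L^{10})$, and again let $F$ be the least power of two with $d(F)\le G/2$. By (20) and (22), we may take $q=L^{-21}$. Inequality (22) also gives $D\le2\kappa L^3$. Since $kD\le\max\{D,\kappa\}$ and $F\le8L\,\kappa(G)$, the charge satisfies $C\le L^{22}\kappa$. As $G\le g$,
$$\frac{q\min\{G,g\}}C\ge\frac b{L^{54}\kappa(b)}=\frac v{L^{51}}.$$

**Admissibility.** In both cases, $C\le L^{22}g/v=MTL^{34}\le B/L^2$, so the configuration is admissible. ∎
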